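# Rigidity of Signal Rank in Multivariate Measurement Error Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu (2025) introduced the signal rank of a measurement as a nonlinear counterpart of the Kruskal rank of a loading matrix. This paper asks how nonlinear a non-injective measurement with a high signal rank can be. Let $\kappa$ be the signal rank, and let $D$ be the number of indices through which the conditional density depends on the $L$ latent factors. If $D\le 2\kappa-2$, then locally, after at most $D-\kappa$ factors are eliminated, the measurement depends on the others through an explicit combination of linear indices, ratios, logarithms and cross-ratios. Both bounds are sharp. If $2\le\kappa=D<L$, the description is global and has exactly three cases: linear indices, ratios of linear indices, and cross-ratios. In this class, with bounded independent factors and given isolating statistics, three repeated measurements of signal rank two identify any number of factors. No measurement or combination of measurements is injective, and no centering assumption is used. Identification can fail at $D=\kappa+1$, even under the Kruskal-type rank condition.

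## 1 Introduction

Test scores, survey responses and expenditure shares often reflect more latent traits than they have dimensions. For linear models of such data, Hu (2025) replaces injectivity by the rank condition of Kruskal (1977). For nonlinear models he defines the *signal rank*. A measurement has signal rank $\kappa$ if, within any set of $\kappa$ factors, each factor can be isolated from the others by a statistic. The definition mentions no functional form, but the only non-injective examples given are linear. What other examples are there?

This paper shows that a high signal rank dictates a functional form. Let $D$ be the rank of the map from the factors to the conditional density. In a linear model $D$ is the ordinary rank of the loading matrix and $\kappa$ is its Kruskal rank. When $D\le2\kappa-2$ and at most $D-\kappa$ factors are set aside, the changes in the other factors that the measurement cannot detect are generated by a Lie algebra acting on each factor separately. This yields an explicit formula (Theorem 1). The threshold is exact, and Hu's rank condition forces at least two of his three measurements to meet it.

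When $2\le\kappa=D<L$, the conditional density depends on suitably rescaled factors through linear indices, through ratios of linear indices, or, only if $L=\kappa+3$, through cross-ratios (Theorem 2). The rescaling is essentially unique. Non-injectivity therefore gives the factors a cardinal scale, which otherwise has to be imposed by a normalization.

The classification leads to an identification theorem for repeated measurements, the case in which stacking cannot restore injectivity. Hu's nonlinear theorem assumes that the three signal ranks sum to at least $2L+2$, that one of them equals $L$, and a high-level normalization. He suggests that the second assumption may be unnecessary. For $D=\kappa$, Theorem 3 replaces all three by $\kappa\ge2$. For $D=\kappa+1$, Proposition 3 shows that the full-rank assumption cannot simply be deleted.

Two literatures are relevant. In econometrics and statistics, Hu and Schennach (2008) assume two injective operators, and Hu (2025) assumes one in the nonlinear case. Kotlarski (1967) and Székely and Rao (2000) recover independent components from fewer linear combinations, with linearity assumed. The first step in the proof of Theorem 3 is an operator version of the whitening argument for finite mixtures; see Bonhomme, Jochmans and Robin (2016). Proposition 3 uses measure-preserving maps, as in Hyvärinen and Pajunen (1999). Deriving functional forms from overlapping separability conditions goes back to Debreu (1960) and Gorman (1968).

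In geometry, the closest results classify hexagonal plane webs (Blaschke and Bol, 1938) and quadrilateral webs of curves (Damiano, 1983); see Pirio (2022). Such a web consists of the lines through fixed points or is the cross-ratio web. The list in Theorem 2 corresponds to this list, and I do not claim its local geometry as new. Theorem 2 derives the list from signal rank and describes the dependence on the factors globally. Theorem 1 lies outside those classifications, because for $D>\kappa$ the factors need not define a web of curves. The proofs use none of these results. The main lemma is close in spirit to the Lie–Scheffers theorem, as presented by Cariñena, Grabowski and Marmo (2007).

The results have limits. They concern smooth conditional densities, and Theorem 1 is local. Theorem 3 requires bounded factors, identically distributed measurements and injectivity in the index, so it does not contain Hu's theorem. Like his proof, it treats the isolating statistics as given. Proposition 3 shows that this last requirement cannot be dropped.

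Section 2 sets up the model. Section 3 gives the general structure theorem, Section 4 the three forms, and Section 5 the identification results. Section 6 summarizes, and Section 7 contains the proofs.

## 2 A nonlinear measurement and its signal rank

The latent vector $X^*$ takes values $z$ in an open box $B\subset\mathbb R^L$, that is, a product of open intervals. A measurement $X\in\mathbb R^K$ has conditional density $P(z)=p_{X|X^*}(\cdot\,|z)$. Smooth means $C^\infty$, and $e_j$ is the $j$-th unit vector.

**Assumption 1.** *The map $P:B\to\mathcal L^1(\mathbb R^K)$ is smooth. For every set $A$ of $\kappa$ factors and every $l\in A$, there is a statistic $W^{A,l}$ of $X$ whose conditional law has, at every $z\in B$, a nonzero derivative in $z_l$ and a zero derivative in $z_j$ for all $j\in A\setminus\{l\}$.*

This is condition 1 of Definition 1 in Hu (2025), imposed at every $z$. If "nonzero" is instead read as "not identically zero" and $P$ is real analytic, Assumption 1 holds on every box that avoids a certain closed null set.

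Hu's definition asks for two more things. For each ordering of $A$, the statistics $W_1,\dots,W_\kappa$ must be coordinates of a continuous one-to-one map $Q:\mathbb R^K\to\mathbb R^K$, and the integral operators $L_{W_{1:i}|X^*_{1:i}}$ must be injective for $i\le\kappa$. I call this signal rank *in the full sense*. The theorems below need only Assumption 1, while the examples satisfy the full definition.

Define the *signal dimension*
$$D=\max_{z\in B}\ \operatorname{rank} dP(z).$$
It is the maximal rank of the Fisher information when that exists. If $X=g(X^*)+\varepsilon$ with smooth $g$ and an independent error, then $D\le K$.

For a set $S$ of factors, let $\mathcal H_S$ consist of the functions $h(z)=E[\varphi(X)|X^*=z]$, with $\varphi$ bounded, that do not depend on $z_S$. Put
$$N_S(z)=\{v\in\mathbb R^{S^c}: v\cdot\nabla h(z)=0\text{ for all }h\in\mathcal H_S\}.$$
These are the changes in the remaining factors that no statistic free of $S$ can detect. In particular $N_\emptyset=\ker dP$.

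Assumption 1 has two immediate consequences. First, for $|S|\le\kappa$,
$$\text{every nonzero }v\in N_S(z)\text{ has more than }\kappa-|S|\text{ nonzero entries.}\tag{1}$$
Otherwise choose $A$ containing $S$ and the support of $v$, and $l$ with $v_l\neq0$. A bounded function of $W^{A,l}$ then gives $h\in\mathcal H_S$ with $v\cdot\nabla h=v_l\partial_lh\ne0$. It follows from (1) that $\dim N_S\le L-\kappa$, and hence $\kappa\le D$.

Second, if $|S|<\kappa$ and $j\notin S$, then $\mathcal H_{S\cup j}\subset\mathcal H_S$ and $e_j\notin N_S$, so
$$N_S\oplus\mathbb Re_j\subset N_{S\cup j}\oplus\mathbb Re_j.\tag{2}$$

## 3 Structure of measurements with a high signal rank

A *rescaling* is a smooth change of variables $u_l=f_l(z_l)$ with $f_l'\neq0$. A vector field is *separated* if it has the form $\sum_lv_l(z_l)\partial_l$. A smooth field of subspaces is *involutive* if its sections are closed under the Lie bracket.

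Wherever its dimension is constant, $N_S$ is involutive, since its sections are the vector fields that annihilate $\mathcal H_S$. If equality holds in (2), then $N_S\oplus\mathbb Re_j$ is involutive for the same reason. The next lemma shows how restrictive this is.

**Lemma 1.** *Let $N$ be an involutive field of $n$-dimensional subspaces on a box. Suppose every nonzero vector of $N$ has at least three nonzero entries, and $N\oplus\mathbb Re_j$ is involutive for every $j$. Then the separated sections of $N$ form a Lie algebra $\mathfrak g$ of dimension $n$, and evaluation at any $z$ maps $\mathfrak g$ bijectively onto $N(z)$.*

The proof is in Section 7.1. The invariants of such an algebra turn out to have the following form.

**Definition 1.** *Partition a set of variables $u_l$ into blocks $C_0,\dots,C_{m+r}$, where $C_0$ may be empty and $m,r\ge0$. Take matrices $M_0,\dots,M_m$ and put $y_b=M_bu_{C_b}$ for $1\le b\le m$. A* nested index *is the map $\sigma$ that lists*
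$$M_0\big(u_{C_0},\log\|y_1\|,\dots,\log\|y_m\|\big),\qquad \frac{y_1}{\|y_1\|},\dots,\frac{y_m}{\|y_m\|},$$
*together with all cross-ratios*
$$[u_i,u_j,u_k,u_l]=\frac{(u_i-u_k)(u_j-u_l)}{(u_i-u_l)(u_j-u_k)}$$
*within each of the last $r$ blocks.*

The dimension of $N_S$ is at least $L-D$ for $S=\emptyset$ and never exceeds $L-\kappa$. So the inclusion (2) can be strict at most $D-\kappa$ times in succession. After that, Lemma 1 applies if two units of signal rank remain. This gives the main result.

**Theorem 1.** *Suppose Assumption 1 holds and $D\le2\kappa-2$. Every point of a dense open subset of $B$ has a neighborhood on which the following holds. There are a set $S$ of at most $D-\kappa$ factors, a rescaling of the other factors, and a nested index $\sigma$ of the rescaled factors, such that:*

1. *$N_S=\ker d\sigma$, and this space is spanned by separated vector fields;*
2. *$\kappa-|S|\le\operatorname{rank}d\sigma\le D-2|S|$;*
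3. *$p(x|z)=k(x\,|\,\sigma,\tau(z))$ for a conditional density $k$ and a smooth map $\tau$ with at most $2(D-\kappa)$ components.*

The proof is in Section 7.3. Part 1 says that $\sigma$ is exactly what the measurement reveals once the factors in $S$ are eliminated. If $D<L$, then $N_S\neq0$, so the restriction is never empty.

Suppose three measurements satisfy $\kappa_1+\kappa_2+\kappa_3\ge2L+2$, with $\kappa_1\le\kappa_2\le\kappa_3\le L$. Then $2\kappa_2\ge L+2$. Since signal dimensions are at most $L$, we obtain:

**Corollary 1.** *If three measurements satisfy Assumption 1 and Hu's signal rank condition, Theorem 1 applies to at least two of them.*

Neither bound in Theorem 1 can be improved.

**Proposition 1.** *For every $\kappa\ge2$ there are measurements with independent factors, signal rank $\kappa$ in the full sense, and $D<L$, of each of the following kinds.*

1. *$D=2\kappa-1$, and no $N_S$ with $|S|\le D-\kappa$ is spanned by separated fields on any box.*
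2. *$D$ is any prescribed integer with $\kappa<D\le2\kappa-2$, and no $N_S$ with $|S|<D-\kappa$ is spanned by separated fields on any box.*

The proof is in Section 7.4.

## 4 Three forms of a tight measurement

Call a measurement *tight* if $D=\kappa$. This is the nonlinear version of a loading matrix whose columns are in general position. An additive measurement $g(X^*)+\varepsilon$ is tight whenever its signal rank equals its dimension $K$. For tight measurements no factor has to be eliminated, and the description holds on the whole box.

**Theorem 2.** *Suppose Assumption 1 holds with $2\le\kappa=D<L$. There is a rescaling $u_l=f_l(z_l)$ on all of $B$ such that*
$$p(x|z)=k\big(x\,|\,\sigma(u)\big),$$
*where $s\mapsto k(\cdot|s)$ is a smooth immersion and $\sigma$ has one of three forms.*

- **(a) Linear.** *$\sigma(u)=Mu$, where $M$ is $\kappa\times L$ with Kruskal rank $\kappa$.*
- **(b) Ratio.** *$L\ge\kappa+2$ and $\sigma(u)=Mu/\|Mu\|$, where $M$ is $(\kappa+1)\times L$. At every point, $Mu$ and any $\kappa$ columns of $M$ are linearly independent.*
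- **(c) Cross-ratio.** *$L=\kappa+3$, the ranges of the $u_l$ are disjoint, and $\sigma(u)=([u_1,u_2,u_3,u_l])_{l\ge4}$.*

*The forms are mutually exclusive. In (a) and (b), each $u_l$ is unique up to an affine map. In (c), the $u_l$ are unique up to a common Möbius map $t\mapsto(at+b)/(ct+d)$.*

**Proposition 2.** *Every index of the form (a), (b) or (c), restricted to a compact sub-box, is the index of a tight measurement with independent factors and signal rank $\kappa$ in the full sense.*

Both are proved in Section 7.5. The range of $\kappa$ matters. For $\kappa=1$, any function with nonzero partial derivatives can serve as the index. For $\kappa=L$, the rank condition singles out no scale.

### 4.1 An illustration

Take $L=8$, as in Hu's illustration. A tight measurement with $\kappa=7$ must be linear in rescaled factors.

For $\kappa=6$ a second form appears. Suppose the factors have disjoint ranges and the measurement responds only to the standardized profile
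$$\frac{u-\bar u\mathbf 1}{\|u-\bar u\mathbf 1\|},\qquad \bar u=\tfrac18\textstyle\sum_l u_l .$$
This is what remains when each respondent's level and spread are removed. The profile has six dimensions and determines $(u_1-u_7)/(u_8-u_7)$, which isolates factor 1 from factors $2,\dots,6$. Every other ordering works in the same way. By Theorem 2, no rescaling turns this into a linear index model.

For $\kappa=5$ the third form appears, in which $[u_1,u_6,u_7,u_8]$ isolates factor 1 from factors $2,\dots,5$. The pattern then stops. For $\kappa=2,3,4$, only the linear and ratio forms exist.

## 5 Identification from repeated measurements without injectivity

We now observe three measurements with the same conditional density.

**Assumption 2.**

1. *$X^1,X^2,X^3$ are independent given $X^*$, each with conditional density $P$.*
2. *The factors are independent. The support of their law $\mu$ is a compact box $J\subset B$ with nonempty interior.*
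3. *$P$ satisfies Assumption 1 with $2\le\kappa=D<L$.*
4. *With $\sigma$ and $k$ as in Theorem 2, the only finite signed measure $\rho$ on the support of the index with $\int k(\cdot|s)\rho(ds)=0$ is $\rho=0$.*

Part 4 is injectivity in the $\kappa$-dimensional index only. It holds for any one-to-one transformation of the index plus an independent error, because a compactly supported measure has an entire Fourier transform. The operator from the factors to $(X^1,X^2,X^3)$ is never injective, since $L-\kappa$ directions are invisible.

The argument has three steps. The data determine the law of the random density $P(X^*)$. The isolating statistics then determine the form of $\sigma$. Finally, a Kotlarski-type argument valid for all three forms recovers the factor laws from the law of $\sigma$.

**Theorem 3.** *Let $(P,\mu)$ and $(\tilde P,\tilde\mu)$ satisfy Assumption 2 with the same $L$, the same $\kappa$ and the same statistics $W^{A,l}$. If they give the same law of $(X^1,X^2,X^3)$, there is a rescaling $\phi:J\to\tilde J$ that carries $\mu$ to $\tilde\mu$ and satisfies $\tilde P\circ\phi=P$.*

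*The two models have the same form. In the scales of Theorem 2, $\phi$ is affine in each factor in cases (a) and (b), and is a common Möbius map in case (c).*

The proof is in Section 7.6. There is no upper bound on $L$. The next result shows that neither tightness nor fixed statistics can be dropped.

**Proposition 3.** *In each case below there are two models with the same law of $(X^1,X^2,X^3)$ and signal rank $\kappa$ in the full sense that are not related by a rescaling and permutation of the factors.*

1. *For $2\le\kappa\le L-2$: both models satisfy Assumptions 1, 2.1 and 2.2 with the same statistics, have additive Gaussian errors, and have $K=D=\kappa+1$.*
2. *For $2\le\kappa<L$: both models satisfy Assumption 2, with different statistics.*

The proof is in Section 7.7. Part 1 includes $(K,\kappa,L)=(7,6,8)$, the dimensions of Hu's illustration, for which $3\kappa=2L+2$. In both models each isolating statistic is the same classical measurement of its factor. Hu's normalization concerns only these pairs and so cannot separate the models. His Theorem 2 is therefore false if its full-rank assumption is removed and nothing is added.

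## 6 Summary

Signal rank is defined nonparametrically, but a high signal rank restricts functional form. The restriction appears when $D\le2\kappa-2$, and in general no sooner. For tight non-injective measurements of signal rank at least two, it leaves only linear, ratio and cross-ratio indices. Within that class, repeated measurements and given isolating statistics identify any number of bounded independent factors, together with their scales. One additional signal dimension can destroy identification.

## 7 Appendix

### 7.1 Proof of Lemma 1

Let $v$ be a section of $N$. Since $N\oplus\mathbb Re_j$ is involutive, it contains $\partial_jv=[\partial_j,v]$. Write
$$\partial_jv=\nabla_jv+\theta_j(v)e_j,\qquad \nabla_jv\in N.$$
The operators $\nabla_j$ obey the Leibniz rule, so they define a connection on the vector bundle $N$. We have
$$\nabla_i\nabla_jv=\partial_i\partial_jv-\big(\partial_i\theta_j(v)\big)e_j-\theta_i(\nabla_jv)e_i .$$
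Hence $\nabla_i\nabla_jv-\nabla_j\nabla_iv$ is a vector of $N$ with at most two nonzero entries, and it vanishes. The connection is flat.

A box is simply connected, so every vector of $N(z)$ extends to a unique parallel section. A section is parallel exactly when $\partial_jv\in\mathbb Re_j$ for all $j$, that is, when it is separated. The bracket of two separated sections is separated and lies in $N$. ∎

### 7.2 Lie algebras of separated fields

We use Lie's classification on the line (Olver, 1995, Chapter 2). Near a point where its elements do not all vanish, a finite-dimensional Lie algebra of vector fields on an interval is, in a suitable coordinate $u$, one of
$$\langle\partial_u\rangle,\qquad\langle\partial_u,u\partial_u\rangle,\qquad\mathfrak{sl}_2=\langle\partial_u,u\partial_u,u^2\partial_u\rangle .$$
The coordinate is unique up to an affine map in the first two cases and a Möbius map in the third. Every automorphism of $\mathfrak{sl}_2$ is induced by a unique Möbius map.

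Smoothness suffices here. In a coordinate where one element is $\partial_u$, the coefficients form a finite-dimensional space closed under differentiation, so they are analytic. If the algebra has no common zero, an element vanishing on an open set therefore vanishes everywhere. The type is then constant, and the local coordinates patch along the interval to a local diffeomorphism into $\mathbb R$, or into the projective line in the third case.

**Lemma 2.** *Let $\mathfrak g$ be a finite-dimensional Lie algebra of separated fields on a box. Suppose each algebra $\mathfrak g_l$ of $l$-th components is zero or has no common zero. There are a partition $C_0,\dots,C_{m+r}$ and local diffeomorphisms $u_l=f_l(z_l)$, with values in the projective line on the last $r$ blocks and in $\mathbb R$ otherwise, such that, as vector spaces,*
$$\mathfrak g=\mathfrak a\oplus V_1\oplus\dots\oplus V_m\oplus\mathfrak p_1\oplus\dots\oplus\mathfrak p_r .$$
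*Here $V_b\ne0$ consists of constant fields supported on $C_b$, and $\mathfrak p_c$ consists of all fields $\sum_{l\in C_{m+c}}q(u_l)\partial_l$ with $\deg q\le2$. Elements of $\mathfrak a$ have the form*
$$\sum_{l\in C_0}\beta_l\partial_l+\sum_{b=1}^m\chi_b\sum_{l\in C_b}u_l\partial_l,\tag{3}$$
*and no $\chi_b$ vanishes on all of $\mathfrak a$.*

*Proof.* Put each $\mathfrak g_l$ in Lie's form. Group the coordinates with $\mathfrak g_l=\mathfrak{sl}_2$ by the kernel of $\mathfrak g\to\mathfrak g_l$. Within a group these projections differ by automorphisms, so after Möbius changes they coincide. The groups are the last $r$ blocks.

The resulting map $\mathfrak g\to\mathfrak{sl}_2^r$ is onto. Indeed, each component kills the radical of $\mathfrak g$ and all but one simple ideal of the semisimple quotient, and different kernels correspond to different ideals. The second derived algebra of $\mathfrak g$ still maps onto $\mathfrak{sl}_2^r$, and it vanishes in all other coordinates. Hence $\mathfrak g=\mathfrak s\oplus\mathfrak p_1\oplus\dots\oplus\mathfrak p_r$, with $\mathfrak s$ a subalgebra supported on the other coordinates.

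An element $v\in\mathfrak s$ has components $\chi_l(v)u_l+\beta_l(v)$. Let $C_0$ be the set of $l$ with $\chi_l\equiv0$. Group the other coordinates into $C_1,\dots,C_m$ by the functional $\chi_l$, written $\chi_b$ on $C_b$. Choose $\xi\in\mathfrak s$ with the numbers $\chi_b(\xi)$ distinct and nonzero, and translate the $u_l$ so that $\beta_l(\xi)=0$ outside $C_0$.

Then $[\xi,v]$ vanishes on $C_0$ and has constant components $-\chi_b(\xi)\beta_l(v)$ on $C_b$. A suitable polynomial in $[\xi,\cdot\,]$ therefore sends $v$ to $\sum_{l\in C_b}\beta_l(v)\partial_l$, so this field lies in $\mathfrak s$. Such fields form $V_b$, which is nonzero because $\dim\mathfrak g_l=2$ on $C_b$. Subtracting them from $v$ leaves a field of the form (3). These fields form $\mathfrak a$, which contains $\xi$. ∎

### 7.3 Proof of Theorem 1

It suffices to find a suitable box inside any given open set. The finitely many functions $\dim N_S(z)$ are upper semicontinuous and integer valued, so we may start on a box where all of them are constant.

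Begin with $S=\emptyset$. As long as some $j$ has $\dim N_{S\cup j}>\dim N_S$, add it to $S$. By induction and (1),
$$L-D+|S|\le\dim N_S\le L-\kappa\tag{4}$$
at every stage. The process thus stops with $|S|\le D-\kappa\le\kappa-2$. Equality then holds in (2) for all $j\notin S$, and by (1) nonzero vectors of $N_S$ have at least three nonzero entries. Lemma 1, applied in the variables $z_{S^c}$, shows that $N_S$ is spanned by a Lie algebra $\mathfrak g$ of separated fields.

Shrink the box so that Lemma 2 applies. For $1\le b\le m$, let $M_b$ have kernel $V_b$. It is nonzero because $V_b$ contains no unit vector $e_l$. Let the kernel of $M_0$ be the set of coefficient vectors $(\beta,\chi_1,\dots,\chi_m)$ of elements of $\mathfrak a$. Shrink again so that every $y_b\neq0$ and the variables in each of the last $r$ blocks are finite and distinct. Let $\sigma$ be the resulting nested index.

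A tangent vector annihilates $y_b/\|y_b\|$ exactly when its $C_b$-part lies in $\chi_bu_{C_b}+V_b$ for some number $\chi_b$. In that case the derivative of $\log\|y_b\|$ along it is $\chi_b$. A tangent vector annihilates all cross-ratios of a block exactly when its part in that block is $(q(u_l))_l$ with $\deg q\le2$. Hence $\ker d\sigma$ is the space of values of $\mathfrak g$, which proves part 1.

Since $\operatorname{rank}d\sigma=L-|S|-\dim N_S$, part 2 follows from (4).

The rows of $d\sigma$ span the same space as the gradients of $\mathcal H_S\subset\mathcal H_\emptyset$. Add functions $\tau_i\in\mathcal H_\emptyset$ until all gradients of $\mathcal H_\emptyset$ are spanned. At most $D-(\kappa-|S|)\le2(D-\kappa)$ are needed. Locally $\ker d(\sigma,\tau)=\ker dP$, and the constant rank theorem gives part 3. ∎

### 7.4 Proof of Proposition 1

The following lemma produces examples that satisfy the full definition.

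**Lemma 3.** *Let $J$ be a compact box. For each set $S$ of $\kappa-1$ factors, let $r_S$ be smooth near $J$ and independent of $z_S$, with $\partial_lr_S\neq0$ for $l\notin S$. Let the coordinates of $X$ include all $r_S(X^*)+\varepsilon_S$, with independent standard normal errors. There is a product density on $J$, positive and continuous in the interior, for which $X$ has signal rank at least $\kappa$ in the full sense.*

*Proof.* Take $W^{A,l}=r_{A\setminus l}(X^*)+\varepsilon_{A\setminus l}$ and let $Q$ permute coordinates. Only injectivity needs proof.

Relabel so that $A=\{1,\dots,\kappa\}$, put $T=A^c$, and fix $i\le\kappa$. For $t\in J_T$ define the one-to-one map $w_t(z_{1:i})=(r_{A\setminus l}(z_l,t))_{l\le i}$. Gaussian convolution is injective, so it suffices to show, for finite signed measures $\rho$ on $J_{1:i}$, that
$$\int(w_t)_*\rho\ \mu_T(dt)=0\quad\Longrightarrow\quad\rho=0.\tag{5}$$

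Suppose first that each factor has atoms at both endpoints. Write $r=r_{A\setminus1}$, and reflect $z_1$ if necessary so that $r$ increases in $z_1$. Let $c$ be the corner of $J_T$ that maximizes $r(z_1,\cdot)$; it does not depend on $z_1$. For $\rho\neq0$, let $b$ be the largest value of $z_1$ on its support.

Let $G_\delta$ be the set of points whose first coordinate exceeds $r(b,c)-\delta$. Then $w_t^{-1}G_\delta\subset w_c^{-1}G_\delta$ for all $t$. Moreover, $w_t^{-1}G_\delta$ misses the support of $\rho$ unless $t$ lies in $O_\delta=\{t:r(b,t)>r(b,c)-\delta\}$. The total variation on $G_\delta$ of the measure in (5) is therefore at least
$$|\rho|(w_c^{-1}G_\delta)\,\big(\mu_T\{c\}-\mu_T(O_\delta\setminus\{c\})\big).$$
Since $O_\delta$ decreases to $\{c\}$, this is positive for small $\delta$. So (5) holds.

By the Hahn–Banach theorem, (5) says that the functions $\int\varphi\circ w_t\,\mu_T(dt)$, with $\varphi$ continuous, are dense in $C(J_{1:i})$. For $\psi\in C(J_{1:i})$ and $\eta>0$, let $\mathcal U(\psi,\eta)$ be the set of product laws for which some such function is at distance less than $\eta$ from $\psi$. This set is weakly open.

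Consider product densities whose marginals are continuous in the interior and at least half the uniform density. Under $\mathcal L^1$ and locally uniform convergence of the marginals, they form a completely metrizable space. Each $\mathcal U(\psi,\eta)$ is dense in it. To see this, mix each marginal with a small amount of the law that is half uniform and half concentrated equally on the endpoints. The result lies in $\mathcal U(\psi,\eta)$, and stays there when the atoms are replaced by sufficiently narrow continuous bumps.

Apply Baire's theorem to a countable dense set of $\psi$, rational $\eta$, and the finitely many orderings and values of $i$. ∎

We now prove the proposition. Choose vectors $a_l,b_i\in\mathbb R^D$ of which any $D$ are independent. In both parts
$$g(z)=\sum_la_lz_l+\sum_ib_i\pi_i(z),$$
where the $\pi_i$ are quadratic monomials. Say that $a_l$ is *attached* to $S$ if $l\in S$, and that $b_i$ is attached to $S$ if $\pi_i$ involves a variable in $S$.

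In both parts, at most $D-1$ vectors are attached to a set $S$ of size $\kappa-1$. Choose $\theta_S$ orthogonal to these vectors and to none of the others, and put $r_S=\theta_S\cdot g$. On a small box around $0$, Lemma 3 applies to the measurement that lists $g(X^*)$ and all $r_S(X^*)$ with independent normal errors. Its signal dimension is $D$. Once the claims below are proved, Theorem 1 shows that its signal rank cannot exceed $\kappa$.

*Part 1.* Take $D=2\kappa-1$, $L=6\kappa-2$ and $\pi_i=z_{2i-1}z_{2i}$ for $i\le3\kappa-1$. Suppose separated fields span $N_{S_0}$ on some box, where $|S_0|\le\kappa-1$. Extend $S_0$ to a set $S$ of size $\kappa-1$ and write $r_S=\sum_iq_i(z_{2i-1},z_{2i})$. A separated section $v$ annihilates $r_S$, so each $vq_i$ is constant.

At least $2\kappa$ pairs are disjoint from $S$. For such a pair, after translating its variables, $q_i$ is a nonzero multiple of $xy$ plus a constant. Thus $v_1(x)y+xv_2(y)$ is constant, where $v_1,v_2$ are the two components of $v$. Differentiating in $x$ and in $y$ gives $v_1=\lambda x$ and $v_2=-\lambda y$, so $vq_i=0$.

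The gradients of these $q_i$ are independent. So $N_{S_0}$ has codimension at least $2\kappa>D$, which is impossible.

*Part 2.* Put $s=D-\kappa$, $L=D+2s$ and $\pi_i=z_i^2$ for $i\le s$. If $|S_0|<s$, choose $i\le s$ outside $S_0$. Let $v$ be a separated section of $N_{S_0}$. It annihilates $\theta\cdot g$ whenever $\theta$ is orthogonal to the vectors attached to $S_0$. Hence $(\theta\cdot a_i+2z_i\,\theta\cdot b_i)v_i(z_i)$ is constant.

Since $2|S_0|+2\le D$, the pair $(\theta\cdot a_i,\theta\cdot b_i)$ is arbitrary. So both $v_i$ and $z_iv_i$ are constant, and $v_i=0$. But at least $D$ factors outside $S_0$ enter $g$ only linearly, so $N_{S_0}$ contains a vector with nonzero $i$-th entry. Separated fields therefore do not span it. ∎

### 7.5 Proofs of Theorem 2 and Proposition 2

Put $n=L-\kappa$ and $N=N_\emptyset$. By (1), (2) and $D=\kappa$, the spaces $N$ and $N_{\{j\}}$ have dimension $n$ everywhere. Lemma 1 therefore gives an algebra $\mathfrak g$ on all of $B$. By (1):

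- the projection of $N(z)$ onto a set $C$ of coordinates has rank $\min(|C|,n)$;
- a subspace of $N(z)$ of dimension $t\ge1$ supported on $C$ requires $|C|\ge\kappa+t$.

In particular no $\mathfrak g_l$ has a common zero, so Lemma 2 applies on all of $B$.

*Suppose $r\ge1$*, and let $C=C_{m+1}$. Then $|C|\ge\kappa+3$, while the projection onto $C$ has rank at most $3$. Hence $n=3$ and $C$ contains every factor. If $u_j=u_l$ at some point, the projection onto $\{j,l\}$ has rank one there, which is impossible. The ranges of the $u_l$ are thus disjoint open arcs. They cannot cover the connected projective line, so we may send an uncovered point to infinity. Then $N=\ker d\sigma$ with $\sigma$ as in (c).

*Suppose $r=0$ and $m\ge1$*, and put $t=\dim V_1$. Then $|C_1|\ge\kappa+t\ge t+2$, while the projection onto $C_1$ has rank at most $t+1$. Hence $n\le t+1$, and $\mathfrak g=\mathbb R\xi\oplus V_1$ with $\xi\in\mathfrak a$ and $\chi_1(\xi)=1$.

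Now $L=\kappa+t+1$, so at most one factor lies outside $C_1$. Such a factor is in $C_0$, and $\xi$ has a constant component $\beta\neq0$ there. Replace its scale $u_l$ by $e^{u_l/\beta}$. Then $\xi=\sum_lu_l\partial_l$. Let $M$ have full row rank and kernel $V_1$. We get $N=\mathbb Ru\oplus\ker M=\ker d\sigma$ with $\sigma$ as in (b), and the independence condition in (b) restates (1).

*Suppose $r=m=0$.* Then $N$ is a fixed subspace $\ker M$, and (1) gives (a).

**Factorization.** In each case $\sigma$ is a submersion to $\mathbb R^\kappa$ or to the $\kappa$-sphere, and $\ker d\sigma=\ker dP$. It remains to show that its fibers are connected. In (a) and (b) they are convex.

In (c), order the ranges increasingly. Two points $u,u'$ of a fiber satisfy $u'_l=(au_l+b)/(cu_l+d)$ for all $l$. This Möbius map preserves the order of at least three points, so its determinant is positive and its pole is not between $u_1$ and $u_L$. We may therefore assume $cu_l+d>0$ for all $l$.

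Join its matrix to the identity matrix by a segment. Each intermediate matrix sends $u_l$ to a convex combination of $u_l$ and $u_l'$. These images lie in the respective ranges and are distinct, so the matrix is nonsingular. This gives a path within the fiber.

**Uniqueness.** Take any representation of the stated kind. Then $\ker d\sigma=N$, so by dimension $\mathfrak g$ equals $\ker M$ in (a), $\mathbb R\xi\oplus\ker M$ in (b), and the diagonal $\mathfrak{sl}_2$ in (c). These algebras are respectively abelian, solvable but not abelian, and simple. Since $P$ determines $\mathfrak g$, the forms are exclusive.

In (a), $\mathfrak g_l=\mathbb R\partial_{u_l}$ determines $u_l$ up to an affine map. In (b), $[\mathfrak g,\mathfrak g]=\ker M$ does the same for every factor in its support. The field $\xi$ is determined modulo $\ker M$ by the identity $[\xi,v]=-v$ on $\ker M$. For a factor outside that support, this determines the nowhere vanishing field $u_l\partial_{u_l}$, and hence $u_l$ up to a constant multiple. In (c), the changes of scale are Möbius maps inducing the same automorphism of $\mathfrak{sl}_2$, so they coincide. This proves Theorem 2. ∎

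**Isolating functions.** In each form, any $\kappa$ columns of $d\sigma$ are independent. In (c) this holds because a nonzero polynomial of degree at most two has at most two zeros. For $|S|=\kappa-1$, define $r_S$ as follows.

- In (a), $r_S=\theta\cdot Mu$, where $\theta\ne0$ annihilates the columns in $S$.
- In (b), $r_S=(\theta_1\cdot Mu)/(\theta_0\cdot Mu)$. Here $\theta_0,\theta_1$ is a basis of the annihilator of the columns in $S$, and $\theta_0$ annihilates one more column. The denominator never vanishes.
- In (c), $r_S$ is the cross-ratio of the four variables outside $S$.

Each $r_S$ is a function of $\sigma$ with nonzero differential, and does not depend on $u_S$. The columns $S\cup\{l\}$ of $d\sigma$ form a basis, so $\partial_lr_S\neq0$ for $l\notin S$. Lemma 3 now gives a measurement of signal rank at least $\kappa$ that depends only on $\sigma$. This proves Proposition 2. ∎

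### 7.6 Proof of Theorem 3

Write both models in the scales of Theorem 2, and let $\nu,\tilde\nu$ be the laws of their indices.

**Step 1: the law of the conditional density.** For bounded $\varphi$, put $h_\varphi(s)=\int\varphi(x)k(x|s)\,dx$. By Assumption 2.4 these functions are dense in $\mathcal L^2(\nu)$, and likewise in the second model. Equality of the laws of $(X^1,X^2)$ shows that $h_\varphi\mapsto\tilde h_\varphi$ extends to a unitary operator $U$ with $U1=1$. Equality of the laws of the triples gives
$$\langle h_\chi h_\varphi,h_\psi\rangle=\langle\tilde h_\chi Uh_\varphi,Uh_\psi\rangle .$$
By density, $U(h_\chi f)=\tilde h_\chi Uf$ for all $f\in\mathcal L^2(\nu)$. Iterating from $f=1$ shows that the bounded variables $h_\chi$ and $\tilde h_\chi$ have the same joint moments.

So $P(X^*)$ and $\tilde P(\tilde X^*)$ have the same law in the separable space $\mathcal L^1$, and in particular the same support. By Assumption 2.4, $k$ and $\tilde k$ are one-to-one on the compact supports of the indices. There is therefore a homeomorphism $\Psi:\sigma(J)\to\tilde\sigma(\tilde J)$ with $\tilde k\circ\Psi=k$ and $\Psi_*\nu=\tilde\nu$.

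**Step 2: the index.** Put $g=\Psi\circ\sigma$. Take $u^0$ in the interior of $J$ and $\tilde u^0\in\tilde J$ with $\tilde\sigma(\tilde u^0)=g(u^0)$. Since $g$ is continuous, $\tilde k$ is an immersion and $\tilde k\circ g=P$, the map $g$ is smooth near $u^0$. Near $(u^0,\tilde u^0)$, the set
$$\mathcal R=\{(u,\tilde u)\in B\times\tilde B:g(u)=\tilde\sigma(\tilde u)\}$$
is a manifold.

At a point of $\mathcal R$, fix $l\in A$ and write $\partial_lg=\sum_{j\in A}c_j\partial_j\tilde\sigma$. For $j\ne l$, differentiate the law of $W^{A,j}$ under $\tilde k$ along both sides. The left side gives zero, by Assumption 1 for $P$. The right side gives $c_j$ times a nonzero measure, by Assumption 1 for $\tilde P$. Hence $\partial_lg=\lambda_l\partial_l\tilde\sigma$ for a smooth function $\lambda_l$ on $\mathcal R$, which is nonzero because $\partial_lP\ne0$.

The fields $Y_l=\partial/\partial u_l+\lambda_l\,\partial/\partial\tilde u_l$ are thus tangent to $\mathcal R$. The bracket $[Y_j,Y_l]$ is also tangent, and has components only in $\tilde u_j$ and $\tilde u_l$. It therefore lies in $\ker d\tilde\sigma$, and vanishes by (1). By Frobenius' theorem the $Y_l$ have an integral manifold through $(u^0,\tilde u^0)$. It is the graph of a local rescaling $\phi$ with $g=\tilde\sigma\circ\phi$, so that $P=\tilde P\circ\phi$.

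Apply the uniqueness part of Theorem 2 on a small box around $u^0$. The two forms agree, and $\phi$ is affine in each factor or a common Möbius map. Since $u^0$ was arbitrary, $g$ is real analytic on the interior of $J$.

Now fix one $u^0$. In (c) we have $\tilde\sigma=\sigma=\sigma\circ\phi$. In (a) and (b), $\phi$ carries $\ker M$ to $\ker\tilde M$, and in (b) it carries $\xi$ to $\tilde\xi$ modulo $\ker\tilde M$. Hence $\tilde M\phi(u)=GMu+b$ with $G$ invertible, and $b=0$ in (b). In these two cases, rescale the second model by the affine map $\phi^{-1}$ and absorb $G$ and $b$ into $\tilde k$.

In all cases we now have $\tilde\sigma=\sigma$, and $g=\sigma$ near $u^0$. By analyticity and continuity, $g=\sigma$ on $J$. Thus $\sigma(J)=\sigma(\tilde J)$, $\tilde k=k$ on this set, and
$$\sigma_*\mu=\sigma_*\tilde\mu.\tag{6}$$

**Step 3: the factor laws.** Let $\Gamma$ be the following group, where $v$ ranges over $\ker M$:

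- in (a), the maps $u\mapsto u+v$;
- in (b), the maps $u\mapsto au+v$ with $a>0$;
- in (c), the Möbius maps, applied to all coordinates at once.

Two points have the same index exactly when an element of $\Gamma$ carries one to the other. An element of $\Gamma$ is determined by the images of any $L-\kappa$ coordinates of a point of either box. This follows from (1) in (a) and (b). In (c), three points determine a Möbius map.

Fix $S$ with $|S|=\kappa-1$ and put $T=S^c$. The function $r_S$ of Section 7.5 is strictly monotone in each variable in $T$. It is therefore maximal on $J$ exactly on a face $F=J_S\times\{c\}$, and on $\tilde J$ exactly on a face $\tilde F=\tilde J_S\times\{\tilde c\}$. By (6), the two maxima are equal.

Condition (6) on the event that $r_S$ is within $\delta$ of its maximum. This event has positive probability and involves only the factors in $T$. Letting $\delta\to0$ and using independence gives
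$$\sigma_*(\mu_S\otimes\delta_c)=\sigma_*(\tilde\mu_S\otimes\delta_{\tilde c}).\tag{7}$$

Any point of $\tilde J$ with the same index as $u\in F$ lies in $\tilde F$. It therefore equals $\gamma_Fu$, where $\gamma_F$ is the unique element of $\Gamma$ sending $c$ to $\tilde c$. So $\gamma_Fu$ is the only point of $\tilde J$ with that index, and (7) shows that $\gamma_F$ carries $\mu_l$ to $\tilde\mu_l$ for each $l\in S$. The same holds for the face on which $r_S$ is minimal. If two of these faces share a point, their group elements agree at that point and hence are equal.

Let $H=d\sigma(u^0)$. The signs of the $\partial_lr_S$ are constant, so the faces just considered are those on which the linear functions $\pm\,dr_S(u^0)$ are maximal. These functions have the form $\theta\cdot Hu$, with $\theta$ annihilating $\kappa-1$ columns of $H$. Since any $\kappa$ columns are independent, the faces are exactly the preimages in $J$ of the facets of the $\kappa$-dimensional polytope $HJ$.

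As $\kappa\ge2$, any two facets are joined by a chain of intersecting facets. So all $\gamma_F$ equal a single $\gamma$. Every factor belongs to some $S$, and therefore $\gamma_*\mu=\tilde\mu$. Finally, $\tilde P(\gamma u)=k(\cdot|\sigma(u))=P(u)$ on $J$. ∎

### 7.7 Proof of Proposition 3

Let the factors have a common smooth symmetric density that is positive exactly on $(-1,1)$ and constant near $0$. A rescaling and permutation that preserves this law is a signed permutation. It therefore preserves linearity of conditional means. Let $M$ be $\kappa\times L$ with Kruskal rank $\kappa$, and let all errors be independent standard normal vectors.

Any measurement containing a block $MX^*+\varepsilon$ has signal rank at least $\kappa$ in the full sense. To see this, multiply that block by $M_A^{-1}$, where $M_A$ consists of the columns in $A$. Then $W_{1:i}$ equals $X^*_{1:i}$ plus an independent error. The characteristic function of that error is entire, and so nonzero on a dense set, which gives injectivity.

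*Part 1.* Choose $v\in\ker M$ with exactly $\kappa+1$ nonzero entries and a plane $\Pi\subset\ker M$ containing $v$. Choose $c$ orthogonal to $v$ but not to $\Pi$. Let $R$ rotate the $\Pi$-component of $z$ through an angle that is a small, nonzero, smooth function of $\|z\|^2$, supported in a ball on which the latent density is constant. Then $R$ preserves the law of $X^*$, and $MR(z)=Mz$. The models
$$X^i=(MX^*,\ c\cdot X^*)+\varepsilon^i\qquad\text{and}\qquad X^i=(MX^*,\ c\cdot R(X^*))+\varepsilon^i$$
therefore have the same observed law and the same isolating statistics.

Both have $D=\kappa+1$. Outside the ball $v\in N_\emptyset$, so by (1) both have signal rank exactly $\kappa$. The first has a linear conditional mean. The second does not, because $c\cdot R(z)$ equals $c\cdot z$ outside the ball but not everywhere inside it.

*Part 2.* The density $p_s$ of $s=MX^*$ is smooth and positive near $0$. For a nonzero bump function $\psi$ supported there, the flow of $(\partial_2\psi,-\partial_1\psi,0,\dots,0)/p_s$ preserves the law of $s$. Let $\Phi$ be a map of this flow other than the identity. The models
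$$X^i=(s,\Phi(s))+\varepsilon^i\qquad\text{and}\qquad X^i=(\Phi^{-1}(s),s)+\varepsilon^i$$
have the same observed law. Both satisfy Assumption 2, with isolating statistics taken from the first and second block respectively. The conditional mean of the first block is linear in the first model and not in the second. ∎
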